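\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_p}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Convergence Rates of the Multiplicative Gradient Method\\ for PET-Type Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

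\begin{document}
\maketitle

\begin{abstract}
The multiplicative gradient (MG) method for PET-type problems in $n$ variables is known to converge at rate $O(\ln(n)/t)$. We prove that the same method converges at rate $O(1/t^2)$ on every instance. It finds an $\varepsilon$-optimal solution within $\ln(n)/\gamma+\sqrt{6/(\gamma\varepsilon)}$ iterations, where $\gamma$ is a geometric constant of the data that is always positive. The minimum of this bound and the earlier one is tight up to an absolute factor. We also determine the exact asymptotic rate: convergence is linear under strict complementarity, and otherwise $t^2$ times the objective gap tends to an explicit positive constant. In both cases the iterates approach their limit at rate $O(1/t)$. Finally, after a small random rescaling of the columns of an arbitrary data matrix, the method converges linearly, and with high probability its iteration complexity is polynomial and involves no condition number of the matrix.
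\end{abstract}

\section{Introduction}

This paper is about the concave maximization problem
\begin{equation}
f^*:={\max}_{x\in\Delta_n}\;\Big\{f(x):=\textstyle\sum_{j=1}^m p_j\ln(a_j^\top x)\Big\}. \tag{P}\label{eq:P}
\end{equation}
Here $\Delta_n$ is the unit simplex in $\bbR^n$, the weights $p_j$ are positive and sum to one, and $a_j\in\bbR^n_+\setminus\{0\}$. Let $A=(a_{ji})$ be the $m\times n$ matrix with rows $a_j^\top$ and columns $A_i$, and let $\pmin:=\min_j p_j$. We write $\calX^*$ for the set of optimal solutions, $\delta(x):=f^*-f(x)\in[0,+\infty]$ for the objective gap at $x\in\Delta_n$, $\one$ for the all-ones vector and $\be_i$ for the $i$-th unit vector.

\subsection{Applications}

In positron emission tomography (PET), $x$ is a normalized image, $p_j$ is the fraction of events recorded in bin $j$, and \eqref{eq:P} is maximum-likelihood reconstruction under Poisson noise~\cite{VSK85}. If $a_{ji}$ is the density of the $i$-th component of a mixture at the $j$-th observation, then \eqref{eq:P} estimates the mixing weights. If $a_{ji}$ is the return of asset $i$ in scenario $j$, then \eqref{eq:P} selects a log-optimal portfolio~\cite{Cover84}. Further examples appear in~\cite{Zhao21}. In all these settings $A$ may have dependent columns and the solutions may lie on the boundary of $\Delta_n$, so we allow for both.

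\subsection{The Multiplicative Gradient (MG) Method}

Given $x^0\in\Delta_n$ with positive entries, the MG method generates
\begin{equation}
x^{t+1}_i:=x^t_i\,\nabla_i f(x^t)=x_i^t\sum_{j=1}^m \frac{p_ja_{ji}}{a_j^\top x^t},\qquad i\in[n]. \label{eq:MG}
\end{equation}
It is also called the EM, Richardson--Lucy or Cover algorithm. The iterates stay in $\Delta_n$ because $\nabla f(x)^\top x=1$, and $x_i^t>0$ for all $t$ whenever $A_i\neq0$. We abbreviate $\delta_t:=\delta(x^t)$.

\subsection{Motivation}

Zhao~\cite{Zhao21} proved that
\begin{equation}
\delta_t\le \frac{\KL(x^*,x^0)}{t+1},\qquad \forall\,x^*\in\calX^*,\ \forall\,t\ge0, \label{eq:old}
\end{equation}
where $\KL(y,x):=\sum_i y_i\ln(y_i/x_i)$, with the usual conventions for zero entries. The same paper gives this bound for the averaged iterate, and an $O(1/\sqrt t)$ bound on the distance to $\calX^*$. The underlying recursion goes back to Iusem~\cite{Iusem92}. The result has since been extended to density matrices and symmetric cones~\cite{LCL21,Zhao22}, to measures~\cite{AKL22}, to other logarithmically homogeneous objectives~\cite{CL26} and to regularized problems~\cite{MBM26}. For \eqref{eq:P}, each of these analyses gives the rate $O(1/t)$. Summability arguments give $o(1/t)$ estimates without a rate (cf.~\cite{GOT07}), and the classical linear rate of EM~\cite{DLR77} is local and needs a nondegenerate solution.

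Work on neighboring algorithms suggests that more is true. For the Arimoto--Blahut algorithm, Nakagawa et al.~\cite{NTHW20} use a Taylor expansion at the solution to separate linear convergence from order-$1/t$ convergence of the iterates, which is caused by degenerate indices. Strict complementarity plays a similar role in local results for Bregman methods~\cite{AIMM22,CS26} and for the Hadamard parametrization~\cite{OLPW24}. Ghosal and Nutz~\cite{GN22} prove an $O(1/t^2)$ rate for the marginal errors of Sinkhorn's algorithm. For a t\^atonnement process in Leontief markets that is close to \eqref{eq:MG}, Cheung, Cole and Devanur~\cite{CCD13} give an $O(1/t)$ upper bound and an $\Omega(1/t^2)$ example.

This leaves two questions about \eqref{eq:MG}. What is its true rate when nothing is assumed about the data? And can a fast rate be guaranteed with constants that do not depend on the conditioning of $A$?

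\subsection{Contributions}

All our results concern the unmodified iteration \eqref{eq:MG}.
\begin{enumerate}[label=\roman*)]
\item We prove a global, non-asymptotic inequality that implies \eqref{eq:old} and gives $\delta_t=O(1/t^2)$ on every instance (Theorem~\ref{thm:main}). It involves one new constant $\gamma>0$ determined by the data. The resulting iteration complexity is tight jointly in $n$, $\gamma$ and $\varepsilon$ (Proposition~\ref{prop:tight}). In particular, some dependence on the data is unavoidable in a worst-case improvement of the order of \eqref{eq:old}.
\item We improve the distance bound from $O(1/\sqrt t)$ to $O(1/t)$, and we show that only two behaviors occur (Theorem~\ref{thm:exact}). Either the method converges linearly, or $t^2\delta_t\to1/(2\mu^2)$ for an explicit $\mu>0$ that does not depend on $x^0$. We also give the asymptotic expansion of the ergodic gap.
\item We give a smoothed analysis (Theorem~\ref{thm:smooth}). Suppose that each column of an arbitrary matrix is rescaled by independent relative noise of size $\sigma$. Then, with probability at least $1-\eta$, the method needs only $\mathrm{poly}(n,1/\pmin,1/\sigma,1/\eta)\cdot(1+\ln(1/\varepsilon))$ iterations. For Laplace noise, the dependence on $n$ drops to $\ln(n)$.
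\end{enumerate}

\section{Convergence Rate Analysis}\label{sec:rate}

Define
\[
K(x):={\min}_{x^*\in\calX^*}\,\KL(x^*,x),\qquad K_t:=K(x^t),\qquad D:=K_0 .
\]
If $x^0=\one/n$, then $D\le\ln(n)$. By strict concavity of the logarithm, the vector $y^*:=Ax^*>0$ is the same for all $x^*\in\calX^*$.

Let $\calZ$ be the union of the faces of $\Delta_n$ that contain no optimal solution. If $\calZ$ is empty, then every vertex, and hence every feasible point, is optimal. We exclude this trivial case in Sections~\ref{sec:rate} and~\ref{sec:exact}. The \emph{face constant} of \eqref{eq:P} is
\begin{equation}
\gamma:=\inf\left\{\frac{\delta\big((1-\theta)x^*+\theta z\big)}{\theta^2}\;:\;z\in\calZ,\ 0<\theta\le1\right\}. \label{eq:gamma}
\end{equation}
It is finite and independent of the choice of $x^*\in\calX^*$. Lemma~\ref{lem:gamma} below shows that it is positive.

\begin{theorem}\label{thm:main}
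For every instance of \eqref{eq:P} and every $t\ge0$, the MG iterates satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item If $\delta_t>0$, then
\begin{equation}
t+1\le\int_0^{D}\frac{ds}{\max\{\delta_t,\;\gamma(1-e^{-s})^2\}}. \label{eq:integral}
\end{equation}
\item We have
\[
\delta_t\le\frac{(D+\sqrt6)^2}{\gamma\,(t+1)^2},\qquad\text{and}\qquad
\delta_t\le\frac{6}{\gamma\,(t+1-D/\gamma)^2}\quad\text{if }\ t+1>D/\gamma .
\]
\end{enumerate}
\end{theorem}

Dropping the second term of the maximum in \eqref{eq:integral} gives exactly \eqref{eq:old}. Combining this with part (ii), we obtain the following complexity bound.

\begin{corollary}\label{cor:complexity}
Let $x^0=\one/n$ and $\varepsilon>0$. Then $\delta_t\le\varepsilon$ as soon as
\begin{equation}
t+1\ge\min\left\{\frac{\ln(n)}{\varepsilon},\ \frac{\ln(n)}{\gamma}+\sqrt{\frac{6}{\gamma\varepsilon}}\right\}. \label{eq:complexity}
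\end{equation}
\end{corollary}

\begin{remark}
In the second expression in \eqref{eq:complexity}, $\ln(n)$ is no longer multiplied by a function of $\varepsilon$. It only causes an initial delay.
\end{remark}

The proof of Theorem~\ref{thm:main} uses three lemmas. The first collects known facts.

\begin{lemma}[{\cite[Lemmas 1 and 2, proof of Theorem 1, Corollary 2]{Zhao21}}]\label{lem:known}
Let $x^*\in\calX^*$.
\begin{enumerate}[label=(\alph*)]
\item The vector $\nu:=\one-\nabla f(x^*)$ satisfies $\nu\ge0$ and $\nu^\top x^*=0$.
\item $\delta_t-\delta_{t+1}\ge\KL(x^{t+1},x^t)\ge\frac12\|x^{t+1}-x^t\|_1^2$ for all $t\ge0$.
\item $\KL(x^*,x^t)-\KL(x^*,x^{t+1})\ge\delta_t$ for all $t\ge0$.
\item The iterates converge to a point $x^\infty\in\calX^*$.
\end{enumerate}
\end{lemma}

Part (b) is due to Cover~\cite{Cover84}, and part (d) goes back to~\cite{CT84,VSK85}. The vector $\nu$ depends on $x^*$ only through $y^*$. Part (c) implies
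\begin{equation}
K_t-K_{t+1}\ge\delta_t,\qquad\text{and hence}\qquad K_t\ge\textstyle\sum_{k\ge t}\delta_k. \label{eq:tail}
\end{equation}

We next normalize the data at the optimum. Equip $\bbR^m$ with the inner product $\ip{u}{v}:=\sum_jp_ju_jv_j$ and its norm $\|\cdot\|_p$, and put
\[
b_i:=(a_{ji}/y_j^*)_{j\in[m]},\qquad r(x):=\textstyle\sum_{i=1}^n x_ib_i-\one,\qquad \omega(u):=u-\ln(1+u),
\]
with $\omega(-1):=+\infty$. Since $\ip{b_i}{\one}=1-\nu_i$, we have $\ip{r(x)}{\one}=-\nu^\top x$ on $\Delta_n$. Therefore
\begin{equation}
\delta(x)=-\sum_{j=1}^mp_j\ln(1+r_j(x))=\nu^\top x+\sum_{j=1}^mp_j\,\omega(r_j(x)),\qquad\forall\,x\in\Delta_n. \label{eq:rep}
\end{equation}
The identity $\omega(u)/u^2=\int_0^1 v(1+uv)^{-1}dv$ shows that
\begin{equation}
\omega(u)/u^2\ \text{ is non-increasing, tends to $1/2$ as $u\to0$, and is at most $1$ for $u\ge-1/2$.} \label{eq:omega}
\end{equation}

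Let $\Gamma:=\min_{z\in\calZ}\delta(z)$ be the smallest loss caused by restricting \eqref{eq:P} to a non-optimal face. Since $\calZ$ is compact and disjoint from $\calX^*$, we have $\Gamma\in(0,+\infty]$. The next lemma shows that $\gamma$ and $\Gamma$ agree within a factor of two whenever $\Gamma\le\pmin/4$.

\begin{lemma}\label{lem:gamma}
We have $0<\min\{\Gamma/2,\ \pmin/8\}\le\gamma\le\Gamma$.
\end{lemma}

\begin{proof}
The upper bound follows by taking $\theta=1$ in \eqref{eq:gamma}. For the lower bound, let $x=(1-\theta)x^*+\theta z$ with $z\in\calZ$, so that $r(x)=\theta r(z)$ and $\nu^\top x=\theta\,\nu^\top z$. If $r_j(z)\le-1/2$ for some $j$, then \eqref{eq:rep} and \eqref{eq:omega} give $\delta(x)\ge p_j\theta^2r_j(z)^2/2\ge\theta^2\pmin/8$. Otherwise we use $\omega(\theta u)\ge\theta^2\omega(u)/2$, which holds for $u\ge-1/2$ by \eqref{eq:omega}. It gives $\delta(x)\ge\theta^2\delta(z)/2\ge\theta^2\Gamma/2$.
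\end{proof}

An error bound in a norm, such as the one in~\cite[Section 3]{Zhao21}, does not by itself control $K(x)$, because $\KL(x^*,x)$ can be infinite for $x$ arbitrarily close to $x^*$. We use a multiplicative error bound instead.

\begin{lemma}[A multiplicative error bound]\label{lem:EB}
For every $x\in\Delta_n$ there exist $\hat x\in\calX^*$ and $\theta\in[0,1]$ with $x\ge(1-\theta)\hat x$ and $\gamma\theta^2\le\delta(x)$. Consequently,
\begin{equation}
\|x-\hat x\|_1\le2\sqrt{\delta(x)/\gamma}\qquad\text{and}\qquad \delta(x)\ge\gamma\big(1-e^{-K(x)}\big)^2. \label{eq:EB}
\end{equation}
\end{lemma}

\begin{proof}
If $x\in\calX^*$, take $\hat x=x$ and $\theta=0$. Otherwise, maximize $\lambda$ over the nonempty compact set $\{(\lambda,\hat x)\in[0,1]\times\calX^*:\lambda\hat x\le x\}$. At a maximizer we have $\theta:=1-\lambda>0$ and $z:=(x-\lambda\hat x)/\theta\in\Delta_n$.

Suppose that the smallest face containing $z$ contains some $x'\in\calX^*$. Then $\lambda\hat x+\lambda'x'\le x$ for some $\lambda'>0$, and summing the coordinates gives $\lambda+\lambda'\le1$. By convexity, $(\lambda\hat x+\lambda'x')/(\lambda+\lambda')\in\calX^*$, which contradicts the maximality of $\lambda$. Hence $z\in\calZ$, and \eqref{eq:gamma} gives $\delta(x)\ge\gamma\theta^2$.

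Finally, $\|x-\hat x\|_1=\theta\|z-\hat x\|_1\le2\theta$ and $K(x)\le\KL(\hat x,x)\le-\ln(1-\theta)$. These two inequalities give \eqref{eq:EB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\delta_t>0$. Put $H(s):=\max\{\delta_t,\gamma(1-e^{-s})^2\}$, which is non-decreasing for $s\ge0$. Let $S_k:=\sum_{l=k}^t\delta_l$ for $k\le t$, and $S_{t+1}:=0$. For $k\le t$ we have $\delta_k\ge\delta_t$ by Lemma~\ref{lem:known}(b), and $K_k\ge S_k$ by \eqref{eq:tail}. Together with \eqref{eq:EB}, this gives $\delta_k\ge H(K_k)\ge H(S_k)$. Hence
\[
\int_{S_{k+1}}^{S_k}\frac{ds}{H(s)}\ge\frac{\delta_k}{H(S_k)}\ge1 .
\]
Summing over $k=0,\dots,t$ and using $S_0\le D$ proves (i).

For (ii), first let $\delta_t<\gamma$. Put $\theta_0:=\sqrt{\delta_t/\gamma}$ and $M(\theta):=\max\{\theta_0,\theta\}$. We substitute $\theta=1-e^{-s}$ in \eqref{eq:integral} and use $1-M(\theta)\le1-\theta$ to get
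\[
\gamma(t+1)-D\le\int_0^1\Big(\frac1{M(\theta)^2}-1\Big)\frac{d\theta}{1-\theta}
\le\int_0^1\frac{1+M(\theta)}{M(\theta)^2}\,d\theta=\frac2{\theta_0}+\ln\frac1{\theta_0}\le\frac{2+1/e}{\theta_0}\le\frac{\sqrt6}{\theta_0}.
\]
This is the second bound in (ii), and the first follows because $D\le D/\theta_0$. Now let $\delta_t\ge\gamma$. Then (i) gives $t+1\le D/\delta_t\le D/\sqrt{\gamma\delta_t}\le D/\gamma$. So the first bound holds and the second is vacuous.
\end{proof}

\begin{remark}
The idea of feeding a square-root bound on a relative entropy back into a recursion like \eqref{eq:tail} appears in the analysis of Sinkhorn's algorithm in~\cite{GN22}. Lemma~\ref{lem:EB} is what makes this possible for \eqref{eq:P}, including when the solutions are not unique or lie on the boundary.
\end{remark}

We close the section with a matching lower bound.

\begin{prop}\label{prop:tight}
For every $n\ge2$ and $\gamma\in(0,1/4]$ there is an instance with $m=2$ and face constant $\gamma$ that has the following property. If $x^0=\one/n$, $0<\varepsilon\le\gamma/16$ and $\delta_t\le\varepsilon$, then
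\[
t\ge\frac{\ln(n)}{4\gamma}+\frac1{8\sqrt{\gamma\varepsilon}} .
\]
\end{prop}

\begin{proof}
Let $\beta:=\sqrt{2\gamma}$, $p:=(1/2,1/2)$, $A_1:=(1,1)$ and $A_i:=(1+\beta,1-\beta)$ for $i\ge2$. With $\theta:=1-x_1$ we have $f(x)=\frac12\ln(1-\beta^2\theta^2)$. Thus $\calX^*=\{\be_1\}$, $\calZ=\{x\in\Delta_n:x_1=0\}$, and the face constant is $\beta^2/2=\gamma$. Moreover,
\[
\nabla_1f(x)=\frac1{1-\beta^2\theta^2},\qquad \nabla_if(x)=\frac{1-\beta^2\theta}{1-\beta^2\theta^2}\quad(i\ge2).
\]
Put $\theta_t:=1-x_1^t$ and $u_t:=x_1^t/\theta_t=1/\theta_t-1$. Then $u_{t+1}=u_t/(1-\beta^2\theta_t)$, so
\[
(u_{t+1}+\ln u_{t+1})-(u_t+\ln u_t)\le(u_t+1)\frac{\beta^2\theta_t}{1-\beta^2\theta_t}=\frac{\beta^2}{1-\beta^2\theta_t}\le4\gamma .
\]
If $\delta_t\le\varepsilon$, then $\gamma\theta_t^2\le\varepsilon$, so $u_t\ge R-1$ with $R:=\sqrt{\gamma/\varepsilon}\ge4$. Since $u_0=1/(n-1)$, we obtain $4\gamma t\ge R-2+\ln(3(n-1))\ge R/2+\ln(n)$.
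\end{proof}

\begin{remark}
Let $\gamma_0\le1/4$ and $\varepsilon\le1/64$, and apply Proposition~\ref{prop:tight} with $\gamma=\max\{\gamma_0,16\varepsilon\}$. It follows that the right side of \eqref{eq:complexity}, evaluated at $\gamma_0$, is within a factor of $64$ of the worst-case iteration count over the instances with face constant at least $\gamma_0$.
\end{remark}

\section{Convergence Rate of the Iterates and Exact Asymptotics}\label{sec:exact}

Theorem~\ref{thm:main}(ii) and \eqref{eq:EB} immediately give
\[
{\min}_{x^*\in\calX^*}\,\|x^t-x^*\|_1\le\frac{2(D+\sqrt6)}{\gamma\,(t+1)},\qquad\forall\,t\ge0 .
\]
By convexity, the average $\bar x^t:=\frac1{t+1}\sum_{k=0}^tx^k$ obeys the same bound with an extra factor $1+\ln(t+1)$. Both improve on the order $1/\sqrt t$ in~\cite[Theorem 2]{Zhao21}. We now bound the distance to the limit $x^\infty$ itself, and we identify the exact rate. In this section, asymptotic notation refers to $t\to\infty$, and its constants may depend on $A$, $p$ and $x^0$.

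Define the index sets
\[
\calB:=\{i:x_i^*>0\text{ for some }x^*\in\calX^*\},\qquad \calJ:=\{i\notin\calB:\nu_i=0\}.
\]
Then $\nu_i=0$ on $\calB$, and $\calJ=\emptyset$ exactly when \eqref{eq:P} has a strictly complementary solution. Let $\Pi$ be the $\ip{\cdot}{\cdot}$-orthogonal projection onto $U:=\mathrm{span}\{b_i:i\in\calB\}$, and note that $\one\in U$. If $\calJ\ne\emptyset$, put
\[
v_i:=b_i-\Pi b_i\quad(i\in\calJ),\qquad \mu:=\min\big\{\|w\|_p:w\in\mathrm{conv}\{v_i:i\in\calJ\}\big\},
\]
and let $w^*$ be the unique minimizer. Thus $\mu$ is the distance from $\mathrm{conv}\{b_i:i\in\calJ\}$ to $U$. If $\calJ=\emptyset$, put $\mu:=+\infty$.

\begin{theorem}\label{thm:exact}
For every instance of \eqref{eq:P} and every positive $x^0\in\Delta_n$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Iterates: $\|x^t-x^\infty\|_1=O(\sqrt{\delta_t})=O(1/t)$.
\item Strictly complementary case: if $\calJ=\emptyset$, then $\delta_t=O(\rho^t)$ for some $\rho\in(0,1)$.
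\item Degenerate case: if $\calJ\ne\emptyset$, then
\[
\lim_{t\to\infty}t^2\delta_t=\frac1{2\mu^2}\qquad\text{and}\qquad\lim_{t\to\infty}t\sum_{i\in\calJ}x_i^t=\frac1{\mu^2}.
\]
\item Ergodic rate: with $c:=\sum_{k\ge0}\nu^\top x^k<\infty$,
\[
\delta(\bar x^t)=\frac{c}{t+1}+\Big(\frac1{2\mu^2}+o(1)\Big)\frac{\ln^2(t)}{t^2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (iii), the orders $1/t^2$ and $1/t$ are attained on every degenerate instance. In (iv), $c>0$ if and only if $\nu\ne0$, so the ergodic order $1/t$ of~\cite{Zhao21} is exact on all such instances. Averaging only $x^{\lceil t/2\rceil},\dots,x^t$ gives a gap of at most $\delta_{\lceil t/2\rceil}=O(1/t^2)$.
\end{remark}

Write $r^t:=r(x^t)$. We need the following estimates.

\begin{lemma}\label{lem:prep}
\begin{enumerate}[label=(\alph*)]
\item The support of $x^\infty$ is $\calB$, and $\mu>0$.
\item The sequence $\nu^\top x^t$ tends to zero geometrically.
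\item $\sum_{k\ge t}\delta_k=O(\sqrt{\delta_t})$ and $\sum_{t\ge0}\|x^{t+1}-x^t\|_1<\infty$.
\item $\|r^t\|_p^2=O(\delta_t)$, and $\nabla_if(x^t)=1-\nu_i-\ip{b_i}{r^t}+O(\delta_t)$ for all $i\in[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By convexity, some $x^*\in\calX^*$ has support $\calB$. The sequence $\KL(x^*,x^t)$ is bounded by Lemma~\ref{lem:known}(c), so $x_i^t$ is bounded away from zero for $i\in\calB$. This proves the first claim. If $\mu=0$, then $\sum_iq_ib_i=\sum_iq_i'b_i$ for some $q\in\Delta_n$ supported in $\calJ$ and some $q'\in\bbR^n$ supported in $\calB$. Taking inner products with $\one$ gives $\sum_iq_i'=1$. For small $\lambda>0$, the point $x^*+\lambda(q-q')$ is then feasible and is mapped to $y^*$ by $A$. It is therefore optimal, yet it has a positive entry in $\calJ$, a contradiction.

(b) If $\nu_i>0$, then $\nabla_if(x^t)\to1-\nu_i<1$, so $x_i^t$ decays geometrically.

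(c) For large $t$, \eqref{eq:tail} and \eqref{eq:EB} give $\sum_{k\ge t}\delta_k\le K_t\le-\ln(1-\sqrt{\delta_t/\gamma})$. Next, by the Cauchy--Schwarz inequality, Lemma~\ref{lem:known}(b) and Theorem~\ref{thm:main}, we have $\sum_{t=T}^{2T-1}\|x^{t+1}-x^t\|_1\le\sqrt{2T\delta_T}=O(T^{-1/2})$. Now sum over $T=1,2,4,\dots$.

(d) Since $r^t\to0$, the first claim follows from \eqref{eq:rep} and \eqref{eq:omega}. For the second, expand $\nabla_if(x^t)=\sum_jp_j(b_i)_j/(1+r_j^t)$.
\end{proof}

We will also use the identity
\begin{equation}
\KL(x^*,x)=\sum_{i\in\calB}x_i^*\,\omega\Big(\frac{x_i-x_i^*}{x_i^*}\Big)+\sum_{i\notin\calB}x_i, \label{eq:KLsplit}
\end{equation}
which holds for all $x,x^*\in\Delta_n$ such that $x^*$ has support $\calB$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) By Lemma~\ref{lem:EB}, there is $\hat x^t\in\calX^*$ with $\|x^t-\hat x^t\|_1=O(\sqrt{\delta_t})$. The vector $h:=\hat x^t-x^\infty$ is supported in $\calB$ and satisfies $\sum_ih_ib_i=0$. For $i\in\calB$, Lemma~\ref{lem:prep}(d) gives $\ln(x_i^{k+1}/x_i^k)=-\ip{b_i}{r^k}+O(\delta_k)$. Multiply by $h_i$ and sum over $i\in\calB$, so that the linear terms cancel. Summing over $k\ge t$ and using Lemma~\ref{lem:prep}(c), we get
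\[
\textstyle\sum_{i\in\calB}h_i\ln(x_i^t/x_i^\infty)=O(\|h\|_2\sqrt{\delta_t}).
\]
By the mean value theorem and Lemma~\ref{lem:prep}(a), $\ln(x_i^t/x_i^\infty)=c_i^t\,(h_i+x_i^t-\hat x_i^t)$ with $1\le c_i^t=O(1)$. So the left side is at least $\|h\|_2^2-O(\|h\|_2\sqrt{\delta_t})$. Hence $\|h\|_2=O(\sqrt{\delta_t})$, which proves (i).

(ii) If $\calJ=\emptyset$, then $\sum_{i\notin\calB}x_i^t=O(\nu^\top x^t)=O(\delta_t)$ by \eqref{eq:rep}. Part (i) and \eqref{eq:KLsplit} with $x^*=x^\infty$ now give $K_t\le C\delta_t$ for some $C>1$ and all large $t$. By \eqref{eq:tail}, $K_{t+1}\le(1-1/C)K_t$ for these $t$, and $\delta_t\le K_t$.

(iii) Define the mass, the profile and the mean direction of the degenerate coordinates by
\[
s_t:=\textstyle\sum_{i\in\calJ}x_i^t>0,\qquad q_i^t:=x_i^t/s_t\quad(i\in\calJ),\qquad w^t:=\sum_{i\in\calJ}q_i^tv_i .
\]
By (i), $s_t=O(1/t)$. Put $\zeta_t:=\|x^{t+1}-x^t\|_1+\nu^\top x^t+(t+1)^{-2}$. Then $\sum_t\zeta_t<\infty$ by Lemma~\ref{lem:prep}, and both $\delta_t$ and $s_t^2$ are $O(\zeta_t)$.

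\emph{Step 1: the reduced dynamics.} For $i\in\calB$ we have $\nabla_if(x^t)-1=(x_i^{t+1}-x_i^t)/x_i^t=O(\zeta_t)$, so $\ip{b_i}{r^t}=O(\zeta_t)$ by Lemma~\ref{lem:prep}(d). These vectors $b_i$ span $U$, and $\one\in U$. Hence
\begin{equation}
\Pi r^t=O(\zeta_t),\qquad r^t-\Pi r^t=s_tw^t+O(\nu^\top x^t). \label{eq:split}
\end{equation}
Since $w^t$ is orthogonal to $U$, it follows that $\nabla_if(x^t)=1-s_t\ip{v_i}{w^t}+O(\zeta_t)$ for $i\in\calJ$. Therefore
\begin{equation}
\frac{s_{t+1}}{s_t}=1-s_t\|w^t\|_p^2+O(\zeta_t),\qquad
\frac{q_i^{t+1}}{q_i^t}=1-s_t\ip{v_i-w^t}{w^t}+O(\zeta_t). \label{eq:reduced}
\end{equation}
We have $\sum_ts_t=\infty$. Indeed, otherwise the first relation would give $\ln s_t$ a finite limit, whereas $s_t\to0$.

\emph{Step 2: $w^t\to w^*$.} The second relation in \eqref{eq:reduced} and the identity $\sum_{i\in\calJ}q_i^t\ip{v_i-w^t}{w^t}=0$ give
\[
\|w^{t+1}\|_p^2-\|w^t\|_p^2=-2s_t\textstyle\sum_{i\in\calJ}q_i^t\ip{v_i-w^t}{w^t}^2+O(\zeta_t).
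\]
The increments are bounded above by a summable sequence, so $\|w^t\|_p$ converges to some $\bar\mu\ge\mu$. Write $w^*=\sum_{i\in\calJ}q_i^*v_i$ for a probability vector $q^*$. By \eqref{eq:reduced} and the Cauchy--Schwarz inequality,
\[
\KL(q^*,q^{t+1})-\KL(q^*,q^t)=s_t\ip{w^*-w^t}{w^t}+O(\zeta_t)\le-s_t\|w^t\|_p\big(\|w^t\|_p-\mu\big)+O(\zeta_t).
\]
If $\bar\mu>\mu$, then $\sum_ts_t=\infty$ forces $\KL(q^*,q^t)\to-\infty$, which is impossible. Hence $\bar\mu=\mu$, and $w^t\to w^*$ by uniqueness of the minimizer.

\emph{Step 3: $ts_t\to\mu^{-2}$.} For $\lambda_t:=1/s_t$, the first relation in \eqref{eq:reduced} reads
\[
\lambda_{t+1}=\lambda_t+\|w^t\|_p^2+O(\zeta_t\lambda_t).
\]
In particular, $\lambda_{t+1}\le(1+C\zeta_t)\lambda_t+C$ for some $C$. Since $\prod_t(1+C\zeta_t)<\infty$, we get $\lambda_t=O(t)$. Summing the recursion then gives $\lambda_t=\mu^2t+o(t)+O(\sum_{k<t}k\zeta_k)$. The last sum is $o(t)$ by Kronecker's lemma.

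\emph{Step 4: the objective gap.} By \eqref{eq:split} and Steps 2 and 3, $t(r^t-\Pi r^t)\to w^*/\mu^2$. By \eqref{eq:rep} and Lemma~\ref{lem:prep}, $\delta_t=\frac12\|r^t\|_p^2+O(t^{-3})$. Thus
\begin{equation}
t^2\delta_t=\frac1{2\mu^2}+\frac12\|t\,\Pi r^t\|_p^2+o(1), \label{eq:gapexp}
\end{equation}
and so $\liminf t^2\delta_t\ge1/(2\mu^2)$. For the reverse inequality, fix $\theta\in(0,1)$ and let $k=k(t)$ minimize $\zeta_k$ over the integers in $[\theta t,t]$. Summability gives $t\zeta_k\to0$, so $k^2\delta_k\to1/(2\mu^2)$ by \eqref{eq:split} and \eqref{eq:gapexp}. Since $\delta_t\le\delta_k$, we obtain $\limsup t^2\delta_t\le1/(2\mu^2\theta^2)$. Letting $\theta\to1$ proves (iii).

(iv) If $\calJ\ne\emptyset$, then (iii) and \eqref{eq:gapexp} give $t\,\Pi r^t\to0$, so $tr^t\to w^*/\mu^2$. Since $r$ is affine, $r(\bar x^t)=(w^*/\mu^2+o(1))\ln(t)/t$. If $\calJ=\emptyset$, then $r(\bar x^t)=O(1/t)$ by (ii). In both cases, $\nu^\top\bar x^t-c/(t+1)$ decays geometrically by Lemma~\ref{lem:prep}(b). Substituting into \eqref{eq:rep} proves (iv).
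\end{proof}

\begin{remark}
Without its error terms, \eqref{eq:reduced} is a discretization of the gradient flow of the exponential loss on the separable data $\{v_i\}_{i\in\calJ}$, whose margin is $\mu$. The role of the margin for that flow was found by Soudry et al.~\cite{SHNGS18}, and Step 2 is in the spirit of the dual analysis of Ji and Telgarsky~\cite{JT21}.
\end{remark}

As is typical in convex optimization (cf.~\cite{BDL11}), the degenerate case is exceptional.

\begin{prop}\label{prop:generic}
Fix $A$. For almost every $p\in\Delta_m$, the MG method converges linearly from every positive starting point.
\end{prop}

\begin{proof}
Suppose that $\calJ\ne\emptyset$, and let $k$ be the rank of $\{A_i\}_{i\in\calB}$. Since $\mu>0$, the rank of $\{A_i\}_{i\in\calB\cup\calJ}$ is at least $k+1$. The vector $u^*:=(p_j/y_j^*)_{j\in[m]}$ lies in the affine space $\{u:A_i^\top u=1,\ \forall\,i\in\calB\cup\calJ\}$, which has dimension at most $m-k-1$. The vector $y^*$ lies in the affine hull of $\{A_i\}_{i\in\calB}$. This hull is contained in $\{y:y^\top u^*=1\}$, so it has dimension $k-1$. Hence $p=(y_j^*u_j^*)_{j\in[m]}$ lies in a polynomial image of an affine space of dimension at most $m-2$. This image is determined by $(\calB,\calJ)$, and the finitely many such images form a null set in $\Delta_m$. For all other $p$, Theorem~\ref{thm:exact}(ii) applies.
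\end{proof}

\section{Convergence Rate under Random Perturbation of the Data}\label{sec:smooth}

Proposition~\ref{prop:generic} gives no control of the linear rate, and $\gamma$ can be arbitrarily small. We now remove the dependence on $A$ by a smoothed analysis, in the sense of Spielman and Teng~\cite{ST04}.

Fix $p$, a nonnegative matrix $\hat A$ with no zero row, and $\sigma\in(0,1]$. We consider \eqref{eq:P} with the columns
\[
A_i:=e^{\xi_i}\hat A_i,\qquad i\in[n],
\]
where $\xi_1,\dots,\xi_n$ are independent and have densities $g_i\le1/\sigma$. The factor $e^{\xi_i}$ may represent an error in the sensitivity of a voxel, or a proportional fee on an asset. If the densities satisfy the stronger hazard-rate bound
\begin{equation}
g_i(s)\le\bbP(\xi_i>s)/\sigma,\qquad\forall\,s\in\bbR,\ \forall\,i\in[n], \label{eq:hazard}
\end{equation}
we put $d:=\mathrm{rank}(\hat A)\le\min\{m,n\}$. Otherwise we put $d:=n$. Exponential, Laplace and logistic laws of scale $\sigma$ satisfy \eqref{eq:hazard}. All quantities below, including $\delta_t$ and $D$, refer to the perturbed instance.

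\begin{theorem}\label{thm:smooth}
Let $\eta\in(0,1)$, and put
\[
\alpha:=\frac{\sigma\eta}{14\,d},\qquad \Lambda:=\ln\frac{3}{\pmin\,\alpha}.
\]
With probability at least $1-\eta$, the following holds simultaneously for all positive $x^0\in\Delta_n$ and all $\varepsilon\in(0,1]$. We have $\delta_t\le\varepsilon$ whenever
\begin{equation}
t\ge1+\frac{24\,\Lambda D}{\pmin\,\alpha^2}+\frac{7\Lambda^2}{\alpha}\ln\frac1\varepsilon . \label{eq:smooth}
\end{equation}
\end{theorem}

One consequence is a bound in expectation that is uniform in $\hat A$ and has a better exponent than \eqref{eq:old}. We do not claim that this exponent is optimal.

\begin{corollary}\label{cor:expect}
Let $x^0=\one/n$ and $n,t\ge2$. Then, with an absolute implied constant,
\[
\bbE[\delta_t]=O\left(\frac{d\,\ln^{3/2}(n)\sqrt{\ln(t)}}{\sigma\sqrt{\pmin}\;t^{3/2}}\right).
\]
\end{corollary}

\begin{proof}
Put $\alpha:=7\sqrt{\ln(n)\ln(t)/(\pmin t)}$ and $\eta:=14d\alpha/\sigma$. It suffices to show that $\bbE[\delta_t]\le\eta\ln(n)/t+O(t^{-2})$. For $\eta\ge1$ this follows from \eqref{eq:old}. If $\eta<1$, then $t^{-1/2}\le\alpha<1$, which gives $t>1/\pmin$ and $\Lambda\le\ln(t)$. The middle term of \eqref{eq:smooth} is then at most $t/2$. On the event of Theorem~\ref{thm:smooth} we therefore have $\delta_t\le\exp\big(-(t/2-1)/(7\sqrt t\ln^2(t))\big)=O(t^{-2})$. On its complement we use \eqref{eq:old}.
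\end{proof}

\begin{remark}
The factor $1/(\sigma\eta)$ in front of $\ln(1/\varepsilon)$ is necessary. Take $m=1$, $\hat A=[1\ \ 1]$, $x^0=\one/2$ and exponential noise with mean $\sigma$. With $u:=|\xi_1-\xi_2|$, we have $\delta_t=\ln\frac{1+e^{-tu}}{1+e^{-(t+1)u}}$, which decays like $e^{-tu}$. For $\eta\le1/2$, we have $\bbP(u\le2\sigma\eta)=1-e^{-2\eta}>\eta$.
\end{remark}

Let $V(\xi)$ denote the optimal value of the perturbed problem. The proof of Theorem~\ref{thm:smooth} rests on the observation that every MG step produces an approximate subgradient of $V$.

\begin{lemma}\label{lem:subgrad}
The function $V$ is convex, and it is non-decreasing and $1$-Lipschitz in each coordinate. Moreover,
\begin{equation}
V(\xi+h)\ge V(\xi)-\delta_t+h^\top x^{t+1},\qquad\forall\,h\in\bbR^n,\ \forall\,t\ge0. \label{eq:subgrad}
\end{equation}
Almost surely, $V$ is differentiable at $\xi$, $\calX^*=\{\nabla V(\xi)\}$ and $|\calB|\le\mathrm{rank}(\hat A)$.
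\end{lemma}

\begin{proof}
Let $x\in\Delta_n$ satisfy $\hat Ax>0$. The function $F_x(\xi):=\sum_jp_j\ln(\sum_i\hat a_{ji}e^{\xi_i}x_i)$ is convex, and its partial derivatives are $x_i\nabla_if(x)\in[0,1]$. Since $V=\max_xF_x$, the first claim follows. The gradient inequality for $F_{x^t}$ gives \eqref{eq:subgrad}.

For $x^*\in\calX^*$ we have $x_i^*\nabla_if(x^*)=x_i^*$ by Lemma~\ref{lem:known}(a). So the gradient inequality for $F_{x^*}$ gives $x^*\in\partial V(\xi)$. A finite convex function is differentiable almost everywhere, and hence $\calX^*=\{\nabla V(\xi)\}$ almost surely. In that case, let $h$ be supported in $\calB$ with $Ah=0$. Then $\one^\top h=\ip{\sum_ih_ib_i}{\one}=0$, so $x^*+\lambda h$ is optimal for small $\lambda$, and thus $h=0$. The columns indexed by $\calB$ are therefore linearly independent.
\end{proof}

We now condition on all but one of the variables $\xi_i$, as in isolation arguments for discrete problems (see, e.g.,~\cite{BV06}). Fix $i$ and $\xi_{-i}:=(\xi_k)_{k\ne i}$. Let $\phi_i(s)$ be the value of $V$ when $\xi_i=s$, and let $\phi_i'$ be its right derivative, which takes values in $[0,1]$.

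\begin{lemma}\label{lem:threshold}
There is a threshold $\tau_i\in[-\infty,+\infty]$, depending only on $\xi_{-i}$, such that
\begin{enumerate}[label=(\alph*)]
\item if $\xi_i<\tau_i$, then $\nu_i=1-e^{\xi_i-\tau_i}$;
\item if $0<h\le1$ and $s\ge\tau_i+h$, then $\phi_i'(s)\ge\pmin h/3$.
\end{enumerate}
In particular, $\calB=\{i:\xi_i>\tau_i\}$ almost surely.
\end{lemma}

\begin{proof}
Suppose first that some row $j$ of $\hat A$ is supported on $\{i\}$. Then every optimal solution has $x_i^*=x_i^*\nabla_if(x^*)\ge p_j$. Since $x_i^*\in\partial\phi_i(\xi_i)$ for every value of $\xi_i$, we get $\phi_i'\ge\pmin$ everywhere, and we take $\tau_i:=-\infty$.

Otherwise, $f$ has a finite maximum on the face $\{x\in\Delta_n:x_i=0\}$. Choose a maximizer $z$, independently of $\xi_i$. Define $\tau_i\in(-\infty,+\infty]$ by $e^{-\tau_i}:=\sum_jp_j\hat a_{ji}/(a_j^\top z)$, so that $\nabla_if(z)=e^{\xi_i-\tau_i}$. Lemma~\ref{lem:known}(a), applied on the face, gives $\nabla_kf(z)\le1$ for $k\ne i$. Thus, if $\xi_i\le\tau_i$, then $\nabla f(z)^\top(x-z)\le0$ on $\Delta_n$, and $z$ is optimal. This proves (a).

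For (b) we may assume that $\tau_i$ is finite, so that $\phi_i(\tau_i)=f(z)$. Let $\xi_i=\tau_i+h$ and $c_j:=a_{ji}/(a_j^\top z)$. Then $\sum_jp_jc_j=e^h$ and $0\le c_j\le M:=e^h/\pmin$. Put $\theta:=\pmin(1-e^{-h})$. By concavity, $\ln(1+\theta c_j)\ge(c_j/M)\ln(1+\theta M)=c_jh/M$. Evaluating $f$ at $(z+\theta\be_i)/(1+\theta)$ yields
\[
\phi_i(\tau_i+h)-\phi_i(\tau_i)\ge\textstyle\sum_jp_j\ln(1+\theta c_j)-\theta\ge\pmin(h-1+e^{-h})\ge\pmin h^2/3 .
\]
Part (b) follows by convexity of $\phi_i$. For the last claim, note that almost surely $\xi_i\ne\tau_i$ and $x_i^*=\phi_i'(\xi_i)$ for all $i$.
\end{proof}

To measure the \emph{relative} sensitivity of $x_i^*$ to $\xi_i$, define
\[
\ell_i(s):=\max\{\ln\phi_i'(s),-\Lambda\},\qquad \kappa_i:=\sup_{h\ne0}\frac{|\ell_i(\xi_i+h)-\ell_i(\xi_i)|}{|h|}.
\]
Both $\tau_i=\inf\{s:\phi_i'(s)>0\}$ and $\kappa_i$ are measurable functions of $\xi$, since by right-continuity the infimum and the supremum can be restricted to the rationals. We control $\kappa_i$ with a form of the Hardy--Littlewood maximal inequality, whose standard proof is recalled in Appendix~\ref{app:max}.

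\begin{lemma}\label{lem:HL}
Let $\ell:\bbR\to[-\Lambda,0]$ be non-decreasing and right-continuous, and let $\lambda>0$. The set of $s$ with $\sup_{h\ne0}|\ell(s+h)-\ell(s)|/|h|>\lambda$ has Lebesgue measure at most $2\Lambda/\lambda$.
\end{lemma}

\begin{lemma}\label{lem:good}
With probability at least $1-\eta$, there is a unique optimal solution $x^*=\nabla V(\xi)$, and
\begin{enumerate}[label=(G\arabic*)]
\item $\nu_i\ge\alpha/2$ for all $i\notin\calB$, and $x_i^*\ge2\pmin\alpha/3=2e^{-\Lambda}$ for all $i\in\calB$;
\item $\kappa_i\le\Lambda/\alpha$ for all $i\in\calB$, and $\sum_{i\in\calB}\kappa_i\le\Lambda^2/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bbP_i$ denote probability conditional on $\xi_{-i}$. Put $\pi_i:=\bbP_i(\xi_i>\tau_i)$ if \eqref{eq:hazard} holds, and $\pi_i:=1$ otherwise. By Lemmas~\ref{lem:subgrad} and~\ref{lem:threshold}, $\sum_i\bbE[\pi_i]\le d$ in both cases. We claim that every Borel set $E\subseteq\{s\in\bbR:s\ge\tau_i-\alpha\}$, of Lebesgue measure $|E|$, satisfies
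\begin{equation}
\bbP_i(\xi_i\in E)\le2\pi_i|E|/\sigma . \label{eq:small}
\end{equation}
This is clear if $\pi_i=1$ or $\tau_i=+\infty$. In the remaining case, $\tau_i$ is finite and \eqref{eq:hazard} holds. Then $e^{s/\sigma}\,\bbP(\xi_i>s)$ is non-decreasing in $s$. On $E$ we therefore have $\sigma g_i\le\bbP_i(\xi_i>\tau_i-\alpha)\le e^{\alpha/\sigma}\pi_i\le2\pi_i$, which proves \eqref{eq:small}. (Hazard rates are used in a similar way in~\cite{ALT15}.)

By \eqref{eq:small}, the probability that $\xi_i\in[\tau_i-\alpha,\tau_i+2\alpha]$ for some $i$ is at most $6d\alpha/\sigma$. Outside this event, (G1) follows almost surely from Lemma~\ref{lem:threshold} and $1-e^{-\alpha}\ge\alpha/2$.

By \eqref{eq:small} and Lemma~\ref{lem:HL},
\[
\bbP_i(\xi_i>\tau_i,\ \kappa_i>\lambda)\le\pi_i\min\{1,\,4\Lambda/(\sigma\lambda)\},\qquad\forall\,\lambda>0 .
\]
Taking $\lambda=\Lambda/\alpha$ shows that the first part of (G2) fails with probability at most $4d\alpha/\sigma$. Integrating over $\lambda\in(0,\Lambda/\alpha)$ gives
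\[
\bbE\Big[\sum_{i\in\calB}\min\{\kappa_i,\Lambda/\alpha\}\Big]\le\frac{4d\Lambda}{\sigma}\Big(1+\ln\frac{\sigma}{4\alpha}\Big)\le\frac{4d\Lambda^2}{\sigma}.
\]
By Markov's inequality, this sum exceeds $\Lambda^2/\alpha$ with probability at most $4d\alpha/\sigma$. The three failure probabilities add up to at most $14d\alpha/\sigma=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We work on the event of Lemma~\ref{lem:good}, which does not depend on $x^0$ or $\varepsilon$. Let $i\in\calB$, and let $h\in\bbR$ satisfy $\kappa_i|h|\le1/2$. By (G1), $\ell_i(\xi_i+h)\ge\ln x_i^*-1/2>-\Lambda$, so $\ell_i(\xi_i+h)=\ln\phi_i'(\xi_i+h)$. Hence
\[
|\phi_i'(\xi_i+h)-x_i^*|\le x_i^*\big(e^{\kappa_i|h|}-1\big)\le2\kappa_ix_i^*|h| .
\]
Integrating gives $\phi_i(\xi_i+h)\le\phi_i(\xi_i)+hx_i^*+\kappa_ix_i^*h^2$. Comparing with \eqref{eq:subgrad}, we find
\begin{equation}
h\,(x_i^{t+1}-x_i^*)\le\delta_t+\kappa_ix_i^*h^2\qquad\text{whenever }\kappa_i|h|\le1/2. \label{eq:coord}
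\end{equation}

Put $\bar\delta:=\pmin\alpha^2/(24\Lambda)$ and $t_0:=\lfloor D/\bar\delta\rfloor$, and let $t\ge t_0$. Then $\delta_t\le\bar\delta$ by \eqref{eq:old}, and so $\kappa_i\delta_t\le x_i^*/16$ by (G1) and (G2). If $\kappa_i\delta_t>0$, we may take $h=\pm\sqrt{\delta_t/(\kappa_ix_i^*)}$ in \eqref{eq:coord}. If $\kappa_i\delta_t=0$, then \eqref{eq:coord} forces $x_i^{t+1}=x_i^*$. In both cases,
\[
|x_i^{t+1}-x_i^*|\le2\sqrt{\kappa_ix_i^*\delta_t}\le x_i^*/2,\qquad\forall\,i\in\calB .
\]
Now \eqref{eq:KLsplit}, \eqref{eq:omega}, (G1), (G2) and $\nu^\top x^{t+1}\le\delta_{t+1}\le\delta_t$ give
\[
K_{t+1}\le\sum_{i\in\calB}\frac{(x_i^{t+1}-x_i^*)^2}{x_i^*}+\frac2\alpha\,\nu^\top x^{t+1}\le\Big(\frac{4\Lambda^2}{\alpha}+\frac2\alpha\Big)\delta_t\le Q\,\delta_t,\qquad Q:=\frac{6\Lambda^2}{\alpha}.
\]
In particular, $K_{t_0+1}\le Q\bar\delta=\frac34\Lambda e^{-\Lambda}<1$. Moreover, \eqref{eq:tail} gives $K_{t+1}\le Q(K_t-K_{t+1})$, that is, $K_{t+1}\le\frac{Q}{Q+1}K_t$ for all $t\ge t_0$. Therefore
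\[
\delta_t\le K_t\le\exp\Big(-\frac{t-t_0-1}{Q+1}\Big),\qquad\forall\,t\ge t_0+1 .
\]
Since $Q+1\le7\Lambda^2/\alpha$, the right side is at most $\varepsilon$ under \eqref{eq:smooth}.
\end{proof}

\section{Complexity Comparison}

Table~\ref{tab:comp} adds our bounds to the comparison in~\cite[Section 4]{Zhao21}, in which $p_j=1/m$ and $x^0=\one/n$. That comparison also covers the relatively-smooth gradient method (RSGM)~\cite{BBT17,LFN18} and the Frank--Wolfe method for logarithmically-homogeneous barriers (FW-LHB)~\cite{ZF23}. One MG iteration costs $O(mn)$ arithmetic operations.

\begin{table}[h]\centering\renewcommand{\arraystretch}{1.7}
\caption{Arithmetic operations needed to reach objective gap $\varepsilon$. The last row refers to the perturbed instance and holds with probability at least $1-\eta$. There, $\tilde O$ hides powers of $\ln(mn/(\sigma\eta))$.}\label{tab:comp}
\medskip
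\begin{tabular}{|l|c|}\hline
RSGM & $O\big(\frac{(mn+n\ln(n))n}{\varepsilon}\ln\frac{\ln(n)}{\varepsilon}\big)$\\\hline
FW-LHB & $O\big(m^2n\ln(n)(\ln(m)+\ln\ln(n))+\frac{m^2n}{\varepsilon}\big)$\\\hline
MG, by \cite{Zhao21} & $O\big(\frac{mn\ln(n)}{\varepsilon}\big)$\\\hline
MG, by Corollary~\ref{cor:complexity} & $O\big(mn\big(1+\min\big\{\frac{\ln(n)}{\varepsilon},\ \frac{\ln(n)}{\gamma}+\frac1{\sqrt{\gamma\varepsilon}}\big\}\big)\big)$\\\hline
MG, by Theorem~\ref{thm:smooth} & $\tilde O\big(mn\big(\frac{md^2}{\sigma^2\eta^2}+\frac{d}{\sigma\eta}\ln\frac1\varepsilon\big)\big)$\\\hline
\end{tabular}
\end{table}

The iteration bound of Corollary~\ref{cor:complexity} is never larger than the earlier one. For $\varepsilon<\gamma$, it is smaller by a factor of order $\min\{\gamma/\varepsilon,\ \ln(n)\sqrt{\gamma/\varepsilon}\}$. The last row has a large initial term, so it is an improvement only at high accuracy. In that regime it replaces $1/\varepsilon$ by $\ln(1/\varepsilon)$, uniformly over all matrices $\hat A$.

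\appendix

\section{Proof of Lemma~\ref{lem:HL}}\label{app:max}

Let $E$ be the set in the lemma, and let $\mathfrak m$ be the Lebesgue--Stieltjes measure of $\ell$, so that $\mathfrak m(\bbR)\le\Lambda$. Each $s\in E$ is an endpoint of a closed interval $I$ with $\mathfrak m(I)>\lambda|I|$. A slight enlargement gives an open interval that contains $s$ and satisfies the same inequality. Any compact set $E'\subseteq E$ is covered by finitely many of these open intervals. In a minimal subcover $I_1,\dots,I_N$, no point lies in more than two intervals. Hence
\[
|E'|\le\textstyle\sum_{k=1}^N|I_k|\le\lambda^{-1}\sum_{k=1}^N\mathfrak m(I_k)\le2\Lambda/\lambda ,
\]
and the claim follows from the inner regularity of Lebesgue measure. \qed

\end{document}
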